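# Bracketing invariance principles in the strong mixing norm for absolutely regular sequences

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Consider a strictly stationary sequence whose strong mixing coefficients $\alpha_n$ are summable. The central limit theorem is known to hold for each function $f$ such that

$$\|f\|_{2,\alpha}^2=\sum_{n\ge0}\int_0^{\alpha_n}Q_f^2(u)\,du<\infty,$$

where $Q_f$ is the quantile function of $|f|$. We prove that if the sequence is also absolutely regular, *at any rate whatsoever*, the empirical process satisfies the invariance principle over every class whose bracketing entropy in this norm has an integrable square root. The theorem of Doukhan, Massart and Rio (1995) requires summable $\beta$-mixing coefficients and uses the larger norm built from them. We also prove the invariance principle when the squared Hellinger distances to independence are summable, with brackets measured in the corresponding norm. The main tool is a counting inequality for rare events, which replaces Berbee's coupling.

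*Key words:* empirical process, bracketing, strong mixing, absolute regularity, Hellinger distance, maximal inequality.

RÉSUMÉ. – Pour une suite stationnaire dont les coefficients de mélange fort sont sommables, la régularité absolue, sans aucune vitesse, suffit à entraîner le principe d'invariance sous la condition d'Ossiander, les crochets étant mesurés par la norme du mélange fort. Un énoncé analogue vaut lorsque les carrés des distances de Hellinger à l'indépendance sont sommables.

## 1. INTRODUCTION

Throughout, $(\xi_i)_{i\in\mathbb Z}$ is a strictly stationary sequence in a Polish space, and $P$ is the law of $\xi_0$. Put

$$S_n(f)=\sum_{i=1}^n\big(f(\xi_i)-Pf\big),\qquad Z_n=n^{-1/2}S_n .$$

We say that the *invariance principle* holds over a class $\mathcal F$ if $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.

### The independent case

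Here one norm settles two questions. A single function obeys the central limit theorem (CLT) when its $\mathcal L_2(P)$-norm is finite. By the theorem of Ossiander (1987), a class obeys the invariance principle when the square root of its bracketing entropy, for the same norm, is integrable.

### The mixing case

Let $\mathbb P_n$ be the joint law of the past $(\xi_i)_{i\le0}$ and the future $(\xi_i)_{i\ge n}$, and let $\mathbb Q_n$ be the product of its two marginals. The coefficient of absolute regularity $\beta_n$ is the supremum of $|\mathbb P_n-\mathbb Q_n|$ over all measurable sets. The strong mixing coefficient $\alpha_n$ is the supremum over rectangles. The sequence is *absolutely regular* if $\beta_n\to0$.

The CLT for a single function is governed by $\alpha$. Using the covariance inequality of Rio (1993), Doukhan, Massart and Rio (1994) proved it when $\|f\|_{2,\alpha}<\infty$, and showed this condition to be essentially optimal. For classes, the same authors (1995) turned to $\beta$, in order to use the coupling of Berbee (1979). They extended Ossiander's theorem to sequences with $\sum\beta_n<\infty$, measuring brackets by $\|\cdot\|_{2,\beta}$. The results for absolutely regular sequences of Arcones and Yu (1994), Dedecker and Louhichi (2002), Rio (2017, Chapter 8) and Deb and Mukherjee (2024) also depend on a rate for $\beta_n$.

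Bracketing theorems under strong mixing are more restrictive. For polynomial rates, Massart (1987) and Andrews and Pollard (1994) treat polynomial bracketing numbers, whereas Ossiander's condition allows exponentially many brackets. Larger classes are available for geometric rates: see Ben Hariz (2005), and the preprint arXiv:2612.26461, which works in a space of type $L^2\log^2L$.

This leaves a basic question. Does uniformity over a large class really require a rate of absolute regularity, or is that rate only the price of the coupling?

We show that no rate is required. If $\sum\alpha_n<\infty$ and $\beta_n\to0$, Ossiander's theorem holds with the norm $\|\cdot\|_{2,\alpha}$. There is no loss in the norm or in the entropy integral, and no regularity is assumed of $(\alpha_n)$. Thus, among absolutely regular sequences, the strong mixing norm settles both questions. We make no claim about strongly mixing sequences that are not absolutely regular.

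Coupling blocks of length $q$ spoils a proportion $\beta_q$ of the sample, which we cannot afford. Instead, we attach to each cut of the time axis the *first* scale at which the likelihood ratio between its two sides becomes large. Different scales give disjoint events. Hence a single small value of $\beta$ bounds the dependence summed over all scales. Strong mixing prevents this dependence from piling up in one place. Together these facts give a uniform bound on the number of occurrences of rare events. That bound has a polynomial loss, which is then removed by an inequality of the form $M\le C+M/2$ for the best constant in the maximal inequality.

## 2. STATEMENT OF RESULTS

Expectations of nonmeasurable suprema are outer expectations.

### The spaces $\mathcal L_{2,a}(P)$

Let $Q_f(u)=\inf\{t\ge0:P(|f|>t)\le u\}$, so that $Q_f=0$ on $[1,\infty)$. Call $a=(a_n)_{n\ge0}$ a *rate* if $a_0=1$ and $(a_n)_{n\geq1}$ is nonnegative, nonincreasing and summable. Set

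$$\|f\|_{2,a}^2=\sum_{n\ge0}\int_0^{a_n}Q_f^2(u)\,du,$$

and let $\mathcal L_{2,a}(P)$ be the space where this quantity is finite. With $\alpha_0=\beta_0=1$, these are the norms of Doukhan, Massart and Rio. The next lemma is proved in the appendix.

LEMMA 1. – *(a) $\|\cdot\|_{2,a}$ is a norm, is monotone in $|f|$, and dominates the $\mathcal L_2(P)$-norm. Bounded functions are dense in $\mathcal L_{2,a}(P)$.*

*(b) There is a rate $\bar a\ge a$ such that $(\sqrt n\,\bar a_n)_{n\ge1}$ is nonincreasing and $\|\cdot\|_{2,\bar a}\le3\|\cdot\|_{2,a}$.*

*Bracketing.* – Let $H_a(u,\mathcal F)$ be the logarithm of the least number of brackets $[g,h]$, with endpoints in $\mathcal L_{2,a}(P)$ and $\|h-g\|_{2,a}\le u$, needed to cover $\mathcal F$. Put

$$J_a(\mathcal F)=\int_0^\infty\sqrt{H_a(u,\mathcal F)}\,du .$$

Finitely many brackets are always contained in a single one. So $J_a(\mathcal F)$ is finite exactly when the integral over $(0,1)$ is finite.

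### The main result

THEOREM 1. – *Suppose that $\sum\alpha_n<\infty$ and $\beta_n\to0$. Let $\mathcal F\subset\mathcal L_{2,\alpha}(P)$ satisfy $J_\alpha(\mathcal F)<\infty$. Then:*

*(i) The invariance principle holds over $\mathcal F$, with covariance $\Gamma(f,g)=\sum_{t\in\mathbb Z}\operatorname{Cov}(f(\xi_0),g(\xi_t))$.*

*(ii) For a constant $M$ depending only on the mixing coefficients, and for every $n$,*

$$\mathbb E\sup_{f,g\in\mathcal F}|Z_n(f-g)|\le M\,J_\alpha(\mathcal F).$$

Since $\alpha_n\le\beta_n$, this contains the invariance principle in Theorem 1 of Doukhan, Massart and Rio (1995). The gain can be arbitrarily large: Appendix B gives sequences for which $\alpha_n$ decreases as fast, and $\beta_n$ as slowly, as one wishes.

### Applications of Theorem 1

Assume that $\beta_n\to0$. The invariance principle holds in each of the following cases.

1. *Brackets in $\mathcal L_p$.* For some $p>2$, $\sum n^{2/(p-2)}\alpha_n<\infty$ and the bracketing integral in $\mathcal L_p(P)$ is finite. Indeed, $\|f\|_{2,\alpha}\le C\|f\|_p$ by Hölder's inequality.

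2. *Geometric strong mixing.* The $\alpha_n$ decrease geometrically, and the bracketing integral is finite for the Orlicz norm of $L^2\log L$. The comparison of norms is Lemma 2 of Doukhan, Massart and Rio (1995), applied to the sequence $\alpha$.

3. *Smooth functions.* We have $\sum\alpha_n<\infty$, and $\mathcal F$ is a bounded class with a finite entropy integral for the uniform norm. The unit ball of $C^s([0,1]^d)$ with $s>d/2$ is an example.

4. *Brackets in $\mathcal L_2$.* The class is uniformly bounded, its $\mathcal L_2(P)$-bracketing entropy is $O(u^{-2\zeta})$ with $0<\zeta<1$, and $\alpha_n=O(n^{-b})$ with $b(1-\zeta)>1$. Here we use $\|f\|_{2,\alpha}\le C\|f\|_2^{1-1/b}$ for $|f|\le1$.

The proof uses strong mixing only through two consequences. For a rate $a$ and constants $\kappa\ge1$ and $V$, consider the conditions

$$\mathbb P(A\cap B)\le\kappa\,\mathbb P(A)\mathbb P(B)+a_n\quad\text{for }n\ge1,\ A\in\sigma(\xi_i:i\le0),\ B\in\sigma(\xi_i:i\ge n),\tag{A}$$

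$$\operatorname{Var}Z_n(f)\le V\|f\|_{2,a}^2\quad\text{for }n\ge1,\ f\in\mathcal L_{2,a}(P).\tag{V}$$

THEOREM 2. – *Assume* (A), (V) *and $\beta_n\to0$. There is a constant $M$, depending only on $a$, $\kappa$, $V$ and $(\beta_n)$, such that the following holds whenever $J_a(\mathcal F)<\infty$.*

*(i) For all $n$, $\ \mathbb E\sup_{f,g\in\mathcal F}|Z_n(f-g)|\le MJ_a(\mathcal F)$.*

*(ii) For each $\eta>0$ there is a finite partition $\mathcal P$ of $\mathcal F$ such that*

$$\limsup_{n\to\infty}\ \mathbb E\max_{B\in\mathcal P}\sup_{f,g\in B}|Z_n(f-g)|\le\eta .$$

Section 3 contains the counting inequality, which is the only place where absolute regularity enters. Theorems 1 and 2 are proved in Section 4. Section 5 applies Theorem 2 to Hellinger coefficients, and so reaches some sequences with $\sum\alpha_n=\infty$.

## 3. A MAXIMAL INEQUALITY FOR FINITE FAMILIES OF RARE EVENTS

In this section $(X_j)_{j\in\mathbb Z}$ is a strictly stationary sequence in a Polish space. Later, $X_j$ will be a block of observations. Let $\beta$ be the coefficient of absolute regularity between $(X_j)_{j\le0}$ and $(X_j)_{j\ge1}$. Assume that, for some $\gamma\in[0,1]$,

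$$\mathbb P(A\cap B)\le\kappa\,\mathbb P(A)\mathbb P(B)+\gamma n^{-1/2}\tag{3.1}$$

for all $n\ge1$, $A\in\sigma(X_j:j\le0)$ and $B\in\sigma(X_j:j\ge n)$.

PROPOSITION 1. – *There are positive constants $\beta_*$ and $C$, depending only on $\kappa$, with the following property. Suppose that $\beta\le\beta_*$ and $0<p\le\theta\le1/2$. Let $\mathcal A$ be a nonempty finite family of measurable sets with $\mathbb P(X_0\in A)\le p$ for all $A\in\mathcal A$. Then, for all $N\geq 1$,*

$$\mathbb E\max_{A\in\mathcal A}\sum_{j=1}^N\mathbf 1_A(X_j)\le C\theta^{-1/4}\Big(\theta N+\frac{1+\log|\mathcal A|}{\log(1/p)}\Big)+C\gamma N .$$

*Proof.* – We shall remove a small random set of indices, chosen without reference to $\mathcal A$. Every set of remaining indices will contain a large subset on which the observations are nearly independent.

Fix

$$\varepsilon=\tfrac1{12},\qquad r=12,\qquad K=8\cdot4^r\,7^{2r+2},\qquad D=8\cdot4^rK^{2r+2}(\kappa+1).$$

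Constants $C$ depend only on $\kappa$. We assume $\beta\le1/(64\kappa)$; one more restriction on $\beta$ appears after Claim 3. We may suppose that $\gamma>0$ and that $N$ is a power of $K$. Let $d$ be the least positive integer with $K^{-d}\le\theta$.

### Likelihood ratios

For disjoint finite intervals $I,I'$, let $\mathbb Q$ be the product of the laws of $X_I$ and $X_{I'}$. Let $g(I,I')$ be the density of their joint law with respect to $\mathbb Q$, taken to be $+\infty$ on the singular set. We use the same version for all translates of $(I,I')$. For events $E$ depending on $(X_I,X_{I'})$,

$$\mathbb P(E,\ g\le t)\le t\,\mathbb Q(E),\qquad \mathbb Q(E,\ g>t)\le t^{-1}\,\mathbb P(E,\ g>t).\tag{3.2}$$

The *cut* $c$ separates the indices $c$ and $c+1$. Define

$$T_c=\min\big\{k\ge0:\ g\big((c-K^k,c],(c,c+K^k]\big)>2\big\},\qquad t_k=\mathbb P(T_c=k),$$

with $\min\emptyset=\infty$. Under the product of the laws of the two half-lines, $\{T_c=k\}$ has probability at most $t_k/2$, by (3.2). Summing over $k$ and using the definition of $\beta$, we get

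$$\sum_{k\ge0}t_k\le2\beta .\tag{3.3}$$

For $i\le k$, let $\eta(i,k)$ be the probability that more than half of $K^i$ given consecutive cuts satisfy $T_c\le k$.

CLAIM 1. – *For each integer $j\ge0$, $\ \sum_{k\ge j}\eta(k-j,k)\le C+16\beta j$.*

*Proof.* – Let $F_k$ be the proportion of $K^k$ consecutive cuts that satisfy $T_c\le k$. Put $y_k=(F_k-1/4)^+$ and $u_k=\mathbb Ey_k^2$. By (3.3), $\mathbb P(y_k>0)\le8\beta$, so $(\mathbb Ey_k)^2\le8\beta u_k$.

Split $K^{k+1}$ consecutive cuts into $K$ equal groups, with corresponding copies $y_k^{(i)}$ of $y_k$. Then

$$y_{k+1}\le K^{-1}\sum_iy_k^{(i)}+G,$$

where $G$ is the proportion of cuts with $T_c=k+1$. Note that $\mathbb EG^2\le t_{k+1}$. If $|i-i'|\ge4$, then $y_k^{(i)}$ and $y_k^{(i')}$ depend on index sets at distance at least $K^k$. Integrating (3.1) over their level sets gives

$$\mathbb E\,y_k^{(i)}y_k^{(i')}\le8\kappa\beta u_k+K^{-k/2}.$$

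Consequently

$$u_{k+1}\le2(7/K+8\kappa\beta)u_k+2K^{-k/2}+2t_{k+1}.$$

The coefficient of $u_k$ is at most $1/2$, so $\sum u_k\le C$.

On the event defining $\eta(i,k)$, either $F_i>3/8$, or more than one eighth of the cuts satisfy $i<T_c\le k$. Hence

$$\eta(i,k)\le64u_i+8(t_{i+1}+\dots+t_k).$$

Sum this with $i=k-j$ and use (3.3). ∎

### Good and bad nodes

Organize $(0,N]$ as a $K$-ary tree. The nodes of level $k$ are the intervals $(jK^k,(j+1)K^k]$. For a node $w$ and $0\le i\le\operatorname{level}(w)$, the *margin of order $i$* consists of the last $K^i-1$ indices of $w$. Write $w^{(i)}$ for $w$ with this margin removed. The margin of order $0$ is empty. Exactly $K^i$ cuts separate $w^{(i)}$ from the indices to the right of $w$.

Let $v$ be a node of level $k\ge1$. A margin of a child of $v$ is *clear* if at least half of its cuts satisfy $T_c>k$.

A *pair at $v$* is a couple $(I,I')$ of the following form: $I$ is the initial segment of $v$ ending with $w^{(i)}$ for some child $w$, and $I'=w'^{(i')}$ for a later child $w'$. There are at most $K^2k^2$ pairs at $v$. The pair is *protected* if $w$ has a clear margin of some order $i_0\le i$.

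Put $\Lambda_k=K^2k^5$. Call $v$ *good* if both of the following hold, and *bad* otherwise:

- every child of $v$ has a clear margin of order at most $(k-d)^+$;
- every protected pair at $v$ satisfies $g(I,I')\le\Lambda_k$.

At a good node we *discard* the smallest clear margin of each child. All this depends only on the observations within distance $K^k$ of $v$. Let $\tau_k$ be the probability that a node of level $k$ is bad.

CLAIM 2. – *We have $\sum_k\tau_k\le C+18K\beta d$. The expected number of discarded indices is at most $C\theta^{1-\varepsilon}N$.*

*Proof.* – Fix a pair, an order $i_0\le i$, and a cut $c$ of the margin of $w$ of order $i_0$. Then $I\subset(c-K^k,c]$ and $I'\subset(c,c+K^k]$. Apply the first inequality in (3.2) to these two windows, and the second to $(I,I')$. This gives

$$\mathbb P\big(T_c>k,\ g(I,I')>\Lambda_k\big)\le2/\Lambda_k .$$

Averaging over $c$, we see that the margin is clear and $g(I,I')>\Lambda_k$ with probability at most $4/\Lambda_k$. A union bound over pairs and orders yields

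$$\tau_k\le K\eta\big((k-d)^+,k\big)+4k^{-2}.$$

Since $\eta(0,k)\le2\beta$, Claim 1 proves the first assertion.

A margin of order $i\ge1$ is discarded only if the margin of order $i-1$ is not clear. So the expected discarded proportion is at most

$$\sum_k\sum_{i=1}^{k-d}K^{i+1-k}\eta(i-1,k)\le\sum_{j>d}K^{2-j}(C+16\beta j)\le CdK^{-d}\le C\theta^{1-\varepsilon}.\qquad∎$$

### Weights

At each bad node we shall keep just one child, chosen at random. This is a data-dependent form of the fractional colourings used for dependency graphs by Janson (2004). The *weight* of an index will be its probability of being kept.

We construct weights on each node $v$ by induction on its level. The *cost* $W_v$ is $|v|^{-1}$ times the sum of $(\text{weight})^{-r}$ over the indices of $v$ with positive weight. A leaf has weight $1$.

Suppose that level $k$ has been constructed. Let $m_k$ be the largest expected cost at levels $0,\dots,k$. For $v$ of level $k$, set

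$$y_v=(W_v-Dm_k)^+,\qquad\sigma_k=\mathbb Ey_v^2,\qquad\gamma_k=\gamma K^{-k/2}.$$

If $y_v^2>\sigma_k/(D\gamma_k)$, we *abandon* $v$: all its weights become zero. This happens with probability at most $D\gamma_k$.

Now take a node of level $k+1$. Let $\tilde W_i$ and $\tilde y_i$ be the values for its children after this operation, and put $\Sigma=\sum_i\tilde y_i^{1/(r+1)}$. If the node is good, it inherits the weights of its children. If it is bad, the weights in child $i$ are multiplied by

$$\lambda_i=\frac1{2K}+\frac{\tilde y_i^{1/(r+1)}}{2\Sigma},$$

with $\lambda_i=1/K$ when $\Sigma=0$. In both cases $\sum_i\lambda_i=1$.

CLAIM 3. – *For all $k$, $\ m_k\le\exp\big(C\sum_j\tau_j\big)$.*

*Proof.* – We have $\tilde W_i\le Dm_k+\tilde y_i$. Use the first term of $\lambda_i$ for $Dm_k$, and the second term for $\tilde y_i$. Since $m_{k+1}\ge m_k$, the parent satisfies, whether good or bad,

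$$y\le(2K)^rDm_k\mathbf 1_{\rm bad}+2^rK^{-1}\Sigma^{r+1}.\tag{3.4}$$

The variable $\tilde y_i$ depends on the observations within distance $K^k$ of child $i$. Moreover $\mathbb P(\tilde y_i>0)\le1/D$ and $\tilde y_i^2\le\sigma_k/(D\gamma_k)$. For $|i-i'|\ge4$, integration of (3.1) therefore gives

$$\mathbb E\,\tilde y_i^2\mathbf 1_{\tilde y_{i'}>0}\le(\kappa+1)\sigma_k/D .$$

Let $i$ maximize $\tilde y_i$. We always have $\Sigma\le K\tilde y_i^{1/(r+1)}$. The factor $K$ may be replaced by $7$ unless $\tilde y_{i'}>0$ for some $i'$ with $|i-i'|\ge4$. Hence

$$\mathbb E\Sigma^{2r+2}\le\big(7^{2r+2}K+K^{2r+4}(\kappa+1)/D\big)\sigma_k .$$

Square (3.4) and recall the values of $K$ and $D$. With $z_k=\sigma_k/m_k^2$ we obtain

$$z_{k+1}\le z_k/2+C\tau_{k+1},\qquad z_0=0 .$$

So $\sum z_k\le C\sum\tau_k$.

At a good node the cost is the average of the $\tilde W_i$. At a bad node it is at most $(2K)^r$ times this average. By the Cauchy–Schwarz inequality,

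$$m_{k+1}\le m_k+(2K)^r\big(Dm_k\tau_{k+1}+\sqrt{\tau_{k+1}\sigma_k}\big)\le m_k\big(1+C(\tau_{k+1}+z_k)\big).$$

The claim follows. ∎

By Claims 2 and 3, $m_k\le C\exp(C\beta d)$. Choose $\beta_*$ so small that this is at most $C\theta^{-\varepsilon}$. Call an index *light* if its weight at the root lies in $(0,\theta^{1/r})$. The number of light indices is at most $\theta N$ times the cost of the root.

Let $\mathcal D$ be the set of discarded, abandoned or light indices. We have shown that

$$\mathbb E|\mathcal D|\le C(\theta^{1-\varepsilon}+\gamma)N.\tag{3.5}$$

Call a set $U$ of indices *admissible* if it contains no discarded index and meets at most one child of each bad node. Fix the observations, and choose one child at each bad node, independently and with probabilities $\lambda_i$. An index outside $\mathcal D$ survives all these choices with probability at least $\theta^{1/r}=\theta^\varepsilon$. Therefore

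$$\text{every }U'\subset(0,N]\setminus\mathcal D\text{ contains an admissible }U\text{ with }|U|\ge\theta^\varepsilon|U'|.\tag{3.6}$$

### Admissible sets are nearly independent

CLAIM 4. – *For a fixed set $U$ of cardinality $u\ge1$, and for $A\in\mathcal A$,*

$$\mathbb P\big(U\text{ is admissible and }X_j\in A\text{ for all }j\in U\big)\le\big(C(N/u)^\varepsilon p\big)^u .$$

*Proof.* – For a node $w$ meeting $U$, let $w^\circ$ be $w$ without its largest margin disjoint from $U$. Let $w_1,\dots,w_l$ be the children of a node $v$ that meet $U$, from left to right. Let $I_j$ be the initial segment of $v$ ending with $w_j^\circ$. We associate with $U$ the pairs $(I_j,w_{j+1}^\circ)$, $1\le j<l$. Over the whole tree there are $u-1$ of them.

If $U$ is admissible, these pairs occur at good nodes. They are protected, because $U$ avoids the discarded margins. So each of them satisfies $g\le\Lambda_k$, where $k$ is the level of its node.

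Let $G_v$ be the event that these inequalities hold at $v$ and at its descendants, and that $X_j\in A$ for all $j\in U\cap v$. We claim that $G_v$ depends only on $X_{v^\circ}$. By induction, it suffices to check that $I_l\subset v^\circ$. This is clear if $U\cap v$ consists of the first index of $v$. Otherwise, the margin removed from $v$ is a margin of its last child and is disjoint from $U$, so it does not meet $I_l$.

In the same way, the intersection of $G_{w_1},\dots,G_{w_j}$ and of the first $j-1$ inequalities at $v$ depends only on $X_{I_j}$. We may therefore apply (3.2) to the pairs one after another:

$$\mathbb P(G_v)\le\Lambda_k^{\,l-1}\prod_{j\le l}\mathbb P(G_{w_j}).$$

Thus the probability in the claim is at most $p^u\prod_{j<u}\Lambda_{k_j}$, where $k_1\ge k_2\ge\dots$ are the levels of the pairs.

At most $NK^{1-k}$ of the pairs have level $k$. It follows that $K^{k_j}\le2KN/j$. Since $\Lambda_k\le CK^{\varepsilon k}$ and $u!\ge(u/e)^u$, the product is at most $(C(N/u)^\varepsilon)^u$. ∎

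*End of the proof of Proposition 1.* – Let $u^*$ be the largest size of an admissible set whose observations all lie in one $A\in\mathcal A$. By Claim 4, such a set of size $u$ exists with probability at most

$$|\mathcal A|\big(C(N/u)^{1+\varepsilon}p\big)^u .$$

Recall that $p\le\theta$, and note that $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$. For a suitable constant $C'$, the last bound is therefore at most $|\mathcal A|(p^\varepsilon/2)^u$ whenever $u\ge u_0:=C'\theta^{1-2\varepsilon}N$. So $\mathbb P(u^*>x)\le|\mathcal A|p^{\varepsilon x}$ for all real $x\ge u_0$, and

$$\mathbb Eu^*\le u_0+\frac{1+\log|\mathcal A|}{\varepsilon\log(1/p)} .$$

By (3.6), the maximum in the proposition is at most $|\mathcal D|+\theta^{-\varepsilon}u^*$. We conclude by (3.5), since $3\varepsilon=1/4$. ∎

## 4. PROOF OF THEOREM 1

In this section we assume (A) and (V). We begin with a version of the inequality of Hoffmann-Jørgensen (1974). Peligrad (1985) used the same stopping argument under uniform mixing.

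LEMMA 2. – *Let $\mathcal G$ be a finite class of functions bounded by $b$, and write $|S_m|_{\mathcal G}=\max_{g\in\mathcal G}|S_m(g)|$. Suppose that $\mathbb P(|S_m|_{\mathcal G}>z)\le p$ for all $m\le\ell$. Let $q\ge1$ be an integer and put $\omega=\ell a_q/q$. If $\kappa(p+\omega)\le1/4$, then for all integers $s\ge1$,*

$$\mathbb P\big(|S_\ell|_{\mathcal G}>s(2z+8bq)\big)\le\big(2\kappa(p+\omega)\big)^s+2\omega .$$

*Proof.* – We may assume $q\le\ell$. Put $T(x)=\mathbb P(\max_{j\le\ell/q}|S_{jq}|_{\mathcal G}>x)$. Let $A_j(x)$ be the event that the level $x$ is first exceeded at step $j$. Each step changes the sum by at most $2bq$.

Let $y=2z+2bq$. On $A_j(y)$, either $|S_\ell|_{\mathcal G}>z$ or $|S_\ell-S_{((j+1)q)\wedge\ell}|_{\mathcal G}>z$. Applying (A) and summing over $j$ gives $T(y)\le p+\kappa pT(y)+\omega$. Hence $T(y)\le2(p+\omega)$, and $\kappa T(y)\le1/2$.

Suppose that $A_j(x)$ occurs and that the maximum exceeds $x+4bq+y$. Then $|S_{iq}-S_{(j+1)q}|_{\mathcal G}>y$ for some $i>j+1$. By (A) again,

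$$T(x+4bq+y)\le\kappa T(y)T(x)+\omega .$$

Iterate $s$ times from $x=0$, and add $2bq$ for the last incomplete step. ∎

CLAIM 5. – *Suppose that $\beta_n\to0$ and that $\operatorname{Var}Z_n(f)$ converges for every bounded $f$. Then the finite dimensional distributions of $Z_n$ on $\mathcal L_{2,a}(P)$ converge to centered Gaussian laws with the limiting covariances.*

*Proof.* – By linearity, (V) and Lemma 1(a), it suffices to treat one bounded $f$ with positive limiting variance.

Let $x\ge R\sqrt n$, with $R$ a large integer. Apply Lemma 2 with $\ell=n$, $z=x$, $q=\lceil x\rceil$ and $s=2$. Since $qa_q$ is bounded, we may take $p+\omega\le Cn/x^2$. Thus

$$\mathbb P(|S_n(f)|>Cx)\le Cn^2x^{-4}+2na_{\lceil x\rceil}/x .$$

Multiply by $x/n$ and integrate over $x\ge R\sqrt n$. The result is at most $CR^{-2}+2\sum_{q\ge R}a_q$. Hence $(Z_n(f)^2)_n$ is uniformly integrable.

A centered, strictly stationary, strongly mixing sequence satisfies the CLT if $\operatorname{Var}S_n\to\infty$ and $S_n^2/\operatorname{Var}S_n$ is uniformly integrable (Denker, 1986; Mori and Yoshihara, 1986). The claim follows. ∎

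*Theorem 2 implies Theorem 1.* – Condition (A) holds with $\kappa=1$ and $a=\alpha$. The inequality of Rio (1993) gives

$$|\operatorname{Cov}(f(\xi_0),f(\xi_n))|\le4\int_0^{\alpha_n}Q_f^2 .$$

So the covariance series converges absolutely, and (V) holds with $V=8$. Claim 5 and Theorem 2(ii) now yield weak convergence, by Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996). The maximal inequality is Theorem 2(i). ∎

*Proof of Theorem 2.* – By Lemma 1(b) we may assume that

$$\sqrt n\,a_n\ \text{ is nonincreasing for }n\ge1.\tag{4.1}$$

Write $\|\cdot\|$ and $J$ for $\|\cdot\|_{2,a}$ and $J_a$. Fix a power of two $\ell_*$ such that $\beta_{\ell_*}\le\beta_*$ and $a_{\ell_*}\le1$. Constants $C$ may now depend on $\kappa$, $V$ and $\ell_*$. Until the last paragraph of the proof, $n$ is a power of two.

Let $M_n$ be the least number $M\ge1$ such that (i) holds for all classes and for all sample sizes $1,2,4,\dots,n$. This number is finite. Indeed, $\mathcal F$ lies in a single bracket of any size larger than $J(\mathcal F)/\sqrt{\log2}$, whence $M_n\le C\sqrt n$. By binary expansion of $m$,

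$$\mathbb E\sup_{f,g\in\mathcal F}|S_m(f-g)|\le4M_n\sqrt m\,J(\mathcal F)\qquad\text{for all }m\le n.\tag{4.2}$$

We shall prove that $M_n\le C+M_n/2$. We may assume $J(\mathcal F)>0$ and $n=2^{k_1}\ell_*$ with $k_1\ge1$.

### Partitions and truncation levels

For $k\ge0$ set

$$\delta_k=\inf\{u:H_a(u,\mathcal F)\le2^{k-1}\}+2^{-k}J(\mathcal F),\qquad e_k=2^{k/2}\delta_k .$$

Comparison with the integral gives $\sum e_k\le CJ(\mathcal F)$.

For each $k$, partition $\mathcal F$ according to a minimal cover by brackets of size $\delta_k$. Successive intersections give nested partitions $\mathcal P_k$, with $\mathcal P_0=\{\mathcal F\}$ and $\log|\mathcal P_k|\le2^k$. For $B\in\mathcal P_k$, let $\Delta_B$ be the pointwise minimum of the widths of the $k+1$ brackets defining $B$. Then $\|\Delta_B\|\le\delta_k$, and $|f-g|\le\Delta_B$ for $f,g\in B$. Also, $\Delta_B$ decreases from a cell to its children.

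For $1\le k\le k_1$ define

$$\ell_k=n2^{-k},\qquad q_k=\min\{q\ge1:\ell_ka_q\le q\},\qquad b_k=2\delta_{k-1}\sqrt{\ell_k}/q_k .$$

Note that $q_k\le\ell_k$.

CLAIM 6. – *Let $h\ge0$ with $\|h\|\le\delta_{k-1}$, and put $t=q_k/(2\ell_k)$. Then*

$$P(h\mathbf 1_{h>b_k})\le\ell_k^{-1/2}\Big(\sum_{j\ge0}\int_0^{a_j\wedge t}Q_h^2\Big)^{1/2}\le\ell_k^{-1/2}\delta_{k-1}.$$

*Proof.* – By minimality of $q_k$, we have $a_j\ge t$ for all $j<q_k$. So the sum is at least $q_k\int_0^tQ_h^2\ge q_kt\,Q_h^2(t)$. In particular $Q_h(t)\le b_k$. The left side is therefore at most $\int_0^tQ_h$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### Control of one link of the chain

Put $e_{k,s}=\sum_{j=(k-s)^+}^{k-1}e_j$, so that $\sum_ke_{k,s}\le s\sum_je_j$.

LEMMA 3. – *Let $1\le k\le k_1$. For each $B\in\mathcal P_k$, let $g_B$ be a function with $|g_B|\le\Delta_{B'}\wedge b_k$, where $B'\in\mathcal P_{k-1}$ is the parent of $B$. Then, for every integer $s_0\ge1$,*

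$$\mathbb E\max_{B\in\mathcal P_k}|Z_n(g_B)|\le C(s_0)\,e_{k-1}+CM_n\sum_{s>s_0}2^{-s/5}e_{k,s},\tag{4.3}$$

*where $C$ does not depend on $s_0$.*

*Proof.* – Drop the index $k$ from $\ell_k$, $q_k$ and $b_k$. Cut the sample into $2^k$ blocks of length $\ell$. By stationarity it suffices to treat the odd blocks $X_1,\dots,X_N$, where $N=2^{k-1}$. Since $\ell\ge\ell_*$ and (4.1) holds, they satisfy the hypotheses of Proposition 1 with $\gamma=a_\ell$.

Let $Y_B(X_i)$ be the sum of $g_B-Pg_B$ over the block $X_i$. We shall bound $\mathbb E\max_B\sum_i|Y_B(X_i)|$.

For an integer $s\ge1$, put

$$\theta=2^{-s},\qquad j_0=(k-s)^+,\qquad h_j=2^{s-k+j}+s\quad(j_0<j\le k).$$

An *$s$-family* is a set $G$ of cells of $\mathcal P_k$ with two properties. First, all its cells lie in one cell of $\mathcal P_{j_0}$. Second, for $j_0<j\le k$, each cell of $\mathcal P_{j-1}$ has at most $\exp(h_j)$ children that contain a member of $G$. Call $x$ an *$s$-threshold* if

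$$\mathbb P\big(\max_{B\in G}|Y_B(X_1)|>x\big)\le\theta\qquad\text{for every $s$-family }G .$$

*Step 1. Counting the large blocks.* We show that, for every $s$-threshold $x$,

$$\mathbb E\max_{B\in\mathcal P_k}\#\{i\le N:|Y_B(X_i)|>x\}\le Cs\,(2^{-3s/4}+a_\ell)N.\tag{4.4}$$

For $B\in\mathcal P_k$ let $A_B=\{|Y_B|>x\}$. We define sets for coarser cells recursively, down to level $j_0$. Given $B'\in\mathcal P_{j-1}$, select its children $B$ one at a time, for as long as some $A_B$ adds probability more than $\exp(-h_j)$ to the union of the sets already selected. At most $\exp(h_j)$ children are selected. Let $A_{B'}$ be the final union. Then $A_B\setminus A_{B'}$ has probability at most $\exp(-h_j)$ for *every* child $B$ of $B'$.

At level $j_0$, each set is the union of the $A_B$ over an $s$-family. So it has probability at most $\theta$.

If $B_j$ denotes the ancestor of $B\in\mathcal P_k$ at level $j$, then

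$$A_B\subset A_{B_{j_0}}\cup\bigcup_{j_0<j\le k}\big(A_{B_j}\setminus A_{B_{j-1}}\big).$$

Apply Proposition 1 to the differences at level $j$, with $p=\exp(-h_j)\le\theta$. Here $(1+\log|\mathcal P_j|)/h_j\le4\theta N$. If $s\le k$, apply it also to the sets of level $j_0$, with $p=\theta$ and $\log|\mathcal P_{j_0}|\le 2^{k-s}=2\theta N$. If $s>k$, there is just one set of level $j_0$, and its expected count is at most $\theta N$. Adding these bounds, of which there are at most $s+1$, gives (4.4).

*Step 2. Thresholds.* Let $G$ be an $s$-family and $\mathcal G=\{0\}\cup\{g_B:B\in G\}$. At level $j$, the cells of $G$ have at most $\exp(2^{s-k+j+1}+s^2)$ ancestors. For $j<k$, the brackets $[-\Delta_{B_j},\Delta_{B_j}]$ attached to these ancestors cover $\mathcal G$, and have size at most $2\delta_j$. At level $j_0$ there is a single bracket. At level $k$ we use the functions themselves. Therefore

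$$J(\mathcal G)\le C\sum_{j_0<j\le k}\delta_{j-1}\,s\,2^{(s-k+j)/2}\le Cs\,2^{(s-k)/2}e_{k,s}.$$

By (4.2), for all $m\le\ell$,

$$\mathbb E|S_m|_{\mathcal G}\le\mu:=CM_n\sqrt\ell\,s\,2^{(s-k)/2}e_{k,s}.$$

Use Lemma 2 with $z=16\kappa\mu$, with $p=1/(16\kappa)$, and with $q'=\lceil(16\kappa2^s)^{2/3}\rceil q$ in place of $q$. By (4.1),

$$\ell a_{q'}/q'\le(q/q')^{3/2}\le\theta/(16\kappa).$$

The bound in Lemma 2 is then at most $4^{-s}+\theta/8\le\theta$. Observe that $Nbq\le C\sqrt n\,e_{k-1}$. We have found an $s$-threshold $x_s$ with

$$Nx_s\le C\sqrt n\,\big(M_ns^22^{s/2}e_{k,s}+s\,2^{2s/3}e_{k-1}\big).\tag{4.5}$$

For $s=s_0$ we use a different threshold, which does not involve $M_n$. The size of an $s_0$-family is bounded in terms of $s_0$ alone, and $\operatorname{Var}Y_B\le V\ell\delta_{k-1}^2$. Chebyshev's inequality and a union bound give an $s_0$-threshold with

$$Nx_{s_0}\le C(s_0)\sqrt n\,e_{k-1}.\tag{4.6}$$

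*Step 3. Summation.* By (4.1), $a_\ell\le(q/\ell)^{3/2}$. Let $s_1$ be the least integer $s\ge s_0$ with $2^{-3s/4}\le(q/\ell)^{3/2}$. Since $|Y_B|\le2b\ell$,

$$|Y_B|\le x_{s_0}+\sum_{s_0\le s<s_1}x_{s+1}\mathbf 1_{|Y_B|>x_s}+2b\ell\,\mathbf 1_{|Y_B|>x_{s_1}}.$$

Sum over the blocks, take the maximum over $B$, and apply (4.4).

The first term is handled by (4.6). The last term contributes at most

$$CNbq\,s_1(q/\ell)^{1/2}\le C(s_0)\sqrt n\,e_{k-1},$$

because $s_1\le s_0+1+2\log_2(\ell/q)$. In the middle sum we have $a_\ell\le2^{-3s/4}$. By (4.5), this sum contributes at most

$$C\sqrt n\sum_{s>s_0}\big(M_ns^32^{-s/4}e_{k,s}+s^22^{-s/12}e_{k-1}\big).$$

This proves (4.3). ∎

### End of the proof of Theorem 2

We now use chaining with adaptive truncation, as in Ossiander (1987). Fix an element in each cell. For $f\in B\in\mathcal P_k$, let $\pi_kf$ be the element fixed in $B$, and let $\Delta_kf=\Delta_B$.

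Take $0\le k_0<k_1$. Define pointwise $\nu$ as the least $k\in[k_0,k_1)$ such that $\Delta_kf>b_{k+1}$, with $\nu=k_1$ if there is none. Then

$$f-\pi_{k_0}f=\sum_{k=k_0+1}^{k_1}(\pi_kf-\pi_{k-1}f)\mathbf 1_{\nu\ge k}+\sum_{k=k_0}^{k_1}(f-\pi_kf)\mathbf 1_{\nu=k}.$$

In the second sum, the term of index $k$ is bounded in absolute value by $h=\Delta_kf\,\mathbf 1_{\nu=k}$. Recall that $|g|\le h$ implies $|Z_n(g)|\le|Z_n(h)|+2\sqrt n\,Ph$. We have $\sqrt n\,Ph\le Ce_k$. For $k<k_1$ this follows from Claim 6. For $k=k_1$ it follows from $Ph\le\delta_{k_1}$ and $n=2^{k_1}\ell_*$.

For $k>k_0$, the functions $(\pi_kf-\pi_{k-1}f)\mathbf 1_{\nu\ge k}$ and $\Delta_kf\,\mathbf 1_{\nu=k}$ depend on $f$ only through its cell in $\mathcal P_k$. Both are bounded by $\Delta_{k-1}f\wedge b_k$, so Lemma 3 applies to them. We obtain

$$\mathbb E\sup_f|Z_n(f-\pi_{k_0}f)|\le R_n(k_0)+C(s_0)\sum_{k\ge k_0}e_k+CM_n\sum_{k>k_0}\sum_{s>s_0}2^{-s/5}e_{k,s},\tag{4.7}$$

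where

$$R_n(k_0)=2\sqrt n\sum_{B\in\mathcal P_{k_0}}P\big(\Delta_B\mathbf 1_{\Delta_B>b_{k_0+1}}\big).$$

First take $k_0=0$. Claim 6 gives $R_n(0)\le Ce_0$. Hence

$$\mathbb E\sup_{f,g}|Z_n(f-g)|\le\Big(C(s_0)+CM_n\sum_{s>s_0}s\,2^{-s/5}\Big)J(\mathcal F).$$

Fix $s_0$ so large that the coefficient of $M_n$ is at most $1/2$. The bound holds for every class. After enlarging $C(s_0)$ to cover sample sizes up to $\ell_*$, it also holds for all smaller powers of two. Thus $M_n\le C(s_0)+M_n/2$, and $\sup_nM_n<\infty$. Together with (4.2), this proves (i).

Now fix $k_0$ and let $n\to\infty$. Since $a_q\to0$, the ratio $q_{k_0+1}/\ell_{k_0+1}$ tends to zero. By Claim 6 and dominated convergence, $R_n(k_0)\to0$. The other terms in (4.7) are bounded by tails of convergent series. So (ii) holds along powers of two, with $\mathcal P=\mathcal P_{k_0}$ and $k_0$ large.

Finally, let $c_j$ be the expectation in (ii) for sample size $2^j$. The $c_j$ are bounded, by (i). For arbitrary $n$, binary expansion bounds the expectation by $\sum_{2^j\le n}(2^j/n)^{1/2}c_j$. The upper limit of this sum is at most $4\limsup c_j$. This proves (ii). ∎

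## 5. HELLINGER AND INFORMATION RATES

Let $h_0=1$ and, for $n\ge1$,

$$h_n=\frac12\int\big(\sqrt{d\mathbb P_n}-\sqrt{d\mathbb Q_n}\big)^2 .$$

This sequence is nonincreasing, and $\beta_n^2/2\le h_n\le\beta_n$.

THEOREM 3. – *Suppose that $\sum h_n<\infty$. If $\mathcal F\subset\mathcal L_{2,h}(P)$ and $J_h(\mathcal F)<\infty$, then the invariance principle holds over $\mathcal F$, with covariance $\lim_n\operatorname{Cov}(Z_n(f),Z_n(g))$.*

*Comments.* – This also contains the invariance principle in Theorem 1 of Doukhan, Massart and Rio (1995).

The mutual information $I_n$ between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ is at least $2h_n$. So Theorem 3 applies when $\sum I_n<\infty$. Passing through $\beta_n$ and Pinsker's inequality would require $\sum\sqrt{I_n}<\infty$. The condition $\sum I_n<\infty$ is compatible with $\sum\alpha_n=\infty$ (Appendix B).

The covariance bound (5.1) below has the two-part form studied by Bradley and Peligrad (1986).

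*Proof of Theorem 3.* – We have $\beta_n\to0$. For any event $E$,

$$\big(\sqrt{\mathbb P_n(E)}-\sqrt{\mathbb Q_n(E)}\big)^2\le2h_n .$$

Hence (A) holds with $\kappa=2$ and $a_n=4h_n$ for $n\ge1$. The corresponding norm is equivalent to $\|\cdot\|_{2,h}$. By Theorem 2 and Claim 5, it remains to prove (V) and the convergence of the variances.

Centering is a bounded operation on $\mathcal L_{2,h}(P)$, so assume $Pf=0$. Put $v_n=\operatorname{Var}S_n(f)$. Let $Y$ and $Y'$ be sums of the $f(\xi_i)$ over two intervals of length $L$ at distance at least $L$. Let $\varphi$ and $\psi$ be densities of $\mathbb P_L$ and $\mathbb Q_L$, and write

$$\varphi-\psi=2\sqrt\psi\,(\sqrt\varphi-\sqrt\psi)+(\sqrt\varphi-\sqrt\psi)^2 .$$

Integrate $YY'$ against both terms. For the first, use the Cauchy–Schwarz inequality. The second is a positive measure of mass $2h_L$ whose marginal on each coordinate is at most $2P$. Under it, $Y^2$ and $Y'^2$ have integral at most $2L^2\int_0^{h_L}Q_f^2$. Therefore

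$$|\operatorname{Cov}(Y,Y')|\le Lc_L,\qquad c_L:=3\sqrt{h_L}\,\frac{v_L}L+2L\int_0^{h_L}Q_f^2 .\tag{5.1}$$

Let $n$ and $L$ run over powers of two. The pairs $(i,j)\in(0,n]^2$ with $|i-j|\ge2$ are partitioned into products of two nonadjacent dyadic intervals of equal length with adjacent parents. There are at most $3n/L$ such products of side $L$. Thus

$$v_n/n\le3v_1+3\sum_{L<n}c_L .$$

Now $\sum_LL\int_0^{h_L}Q_f^2\le2\|f\|_{2,h}^2$. Also $\sum_L\sqrt{h_L}<\infty$, because $Lh_L$ is bounded. The discrete Gronwall inequality gives $v_n\le Cn\|f\|_{2,h}^2$. Binary expansion extends this to all $n$, which is (V). It also follows that $\sum_Lc_L<\infty$.

At most three products of each side length join the left half of $(0,2n]$ to its right half. Hence

$$\Big|\frac{v_{2n}}{2n}-\frac{v_n}n\Big|\le\frac1n\Big(v_1+3\sum_{L\le n}Lc_L\Big).$$

The right side is summable over powers of two. So $v_L/L$ converges along powers of two, say to $\Gamma$.

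Consequently the covariance of the sums over two distinct dyadic intervals of length $L$ is $o(L)$, whether or not they are adjacent. Thus $v_{jL}/(jL)\to\Gamma$ for each fixed $j$. Given an integer $R$, any large $n$ can be written as $jL+n'$ with $R\le j<2R$ and $0\le n'<L$. The remainder has variance $O(n/R)$. Letting $n\to\infty$ and then $R\to\infty$ gives $v_n/n\to\Gamma$. ∎

## 6. APPENDIX

### A. Proof of Lemma 1

Put $\Phi_f(t)=\int_0^tQ_f^2$. Then

$$\Phi_f(t)=\sup\{P(wf^2):0\le w\le1,\ Pw\le t\}.$$

So $f\mapsto\Phi_f(t)^{1/2}$ is a monotone seminorm, and $\|f\|_{2,a}$ is an $\ell^2$-sum of such seminorms. The term of index $0$ is $\|f\|_2$. Bounded functions have finite norm, and $\|f\mathbf 1_{|f|>R}\|_{2,a}\to0$ as $R\to\infty$, by dominated convergence. This proves (a).

For (b), let $j$ run over powers of two and set

$$\bar a_n=\sum_{j>n/2}a_j\sqrt{2j/n}\qquad(n\ge1).$$

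Then $\sqrt n\,\bar a_n$ is nonincreasing. Some $j$ lies in $(n/2,n]$, so $\bar a_n\ge a_n$. For any concave nondecreasing $\Phi$ with $\Phi(0)=0$,

$$\sum_{n\ge1}\Phi(\bar a_n)\le\sum_j\Phi(a_j)\sum_{1\le n<2j}\sqrt{2j/n}\le4\sum_jj\,\Phi(a_j)\le8\sum_{n\ge1}\Phi(a_n).$$

Take $\Phi(t)=t$ for summability, and $\Phi=\Phi_f$ for the norm. ∎

Regularizations of this kind are also used by Doukhan, Massart and Rio (1994, 1995).

### B. Two examples

*1. Fast strong mixing and slow absolute regularity.* Let $(r_k)$ be a nonincreasing sequence in $(0,1)$. Let $p_k\in[0,1)$ satisfy $\sum kp_k<\infty$.

Take independent pairs $(U_i^k,V_i^k)$, for $k\ge1$ and $i\in\mathbb Z$. Each of $U_i^k$ and $V_i^k$ is an infinite sequence of independent fair signs. With probability $1-p_k$, the two sequences are independent. With probability $p_k$, the pair is *active*: its coordinates are independent couples of signs with correlation $r_k$. Put

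$$\xi_i=(U_i^k,V_{i-k}^k)_{k\ge1}.$$

For each $k\ge n$, exactly $k-n+1$ pairs are shared between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$. An active pair is recognized almost surely, by the law of large numbers. Hence

$$\beta_n=1-\prod_{k\ge n}(1-p_k)^{k-n+1}.$$

This tends to zero, as slowly as we wish for a suitable $(p_k)$.

On the other hand, the maximal correlation of a family of independent pairs is the supremum of their maximal correlations (Csáki and Fischer; see Bradley, 2005, Section 5). So $\alpha_n\le r_n$, and $(r_n)$ may decrease arbitrarily fast.

*2. Summable information without summable strong mixing.* Let $(\xi_i)$ be the Gaussian sequence with covariance $(1+|n|)^{-2}$. By Pólya's convexity criterion, its spectral density is bounded away from zero.

The sum of the squared canonical correlations $\rho_j$ between the past and the future at lag $n$ is therefore at most

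$$C\sum_{k\ge n}(k-n+1)k^{-4}=O(n^{-2}).$$

So $I_n=-\frac12\sum_j\log(1-\rho_j^2)=O(n^{-2})$ as $n\to\infty$.

The sums over $(-n,0]$ and $[n,2n)$ have correlation at least $c/n$. Considering their signs gives $\alpha_n\ge c'/n$.
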